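# Choosing the reference subject for a decreasing density in the Cox model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Cox model, a decreasing baseline density is a property of an arbitrary reference subject, the one whose covariates are coded as zero. We ask which subject should be used, and whether the data can find it. The density decreases exactly for the subjects whose relative risk is at least a critical value $\theta_*$. For each reference we characterize the nonparametric maximum likelihood estimator. Although the likelihood can have several local maxima, the estimator can be computed by pooling adjacent violators, with a certificate of global optimality. We derive its limit distribution, whose variance is smallest for the critical subject. We then select the reference by maximizing the loglikelihood minus $\gamma$ times the number of blocks of the estimator. For $\gamma>3/4$, and hence for Akaike's criterion, this estimates $\theta_*$ consistently, whereas for $\gamma<3/4$ the largest permitted reference is selected. The resulting density estimator does not depend on the coding of the covariates, and it has the same limit distribution as if $\theta_*$ were known.

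*Running headline:* The reference subject in the Cox model

## 1. Introduction

Estimation of a decreasing density goes back to Grenander [8]. Prakasa Rao [19] found the pointwise limit distribution of the maximum likelihood estimator, and Groeneboom [9] introduced the inverse process through which such results are now usually obtained. Right-censored data were treated by McNichols [16], Huang and Zhang [12] and Huang and Wellner [11]. For the Cox model, Lopuhaä and Nane [15] obtained the limit distribution of two estimators of a monotone baseline hazard and of a Grenander type estimator of a decreasing baseline density. Likelihood ratio tests [18], smoothed estimators [14], global errors [6] and a general theory of Grenander type estimators [25] have followed. The nonparametric maximum likelihood estimator (NPMLE) of the density was postponed in [15], and we know of no later treatment.

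It is also pointed out in [15] that the density problem has a defect. Shifting the covariates does not change the model, but it changes the subject to whom the baseline refers, and the new baseline density need not decrease. The present paper starts from this remark. Which subject should serve as the reference, and can the data find this subject?

We first treat a given reference, with relative risk $\theta$. The constraint then says that $1/\lambda_0(x)+\theta x$ is nondecreasing, where $\lambda_0$ is the baseline hazard. In this parametrization the loglikelihood is separable, although not concave. This leads to an algorithm and a limit distribution for the NPMLE, and $\theta=1$ settles the case postponed in [15]. The smallest valid reference $\theta_*$ turns out to be the best one.

Our main result is that $\theta_*$ can be found without a bandwidth or sample splitting. For $\theta>\theta_*$, both the number of blocks of the NPMLE and its loglikelihood ratio against the truth grow like $n^{1/3}$, and the second is asymptotically $3/4$ of the first. As a consequence, Akaike's criterion [1] is consistent. The selected estimator has a strictly smaller limit variance than the estimator in [15] whenever the baseline density has a negative derivative on the whole follow-up interval. It also remains valid when the baseline density does not decrease at all.

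The closest work on selection is that of Takatsu, Zhang and Kuchibhotla [22]. They write a regression function as a monotone function minus a linear one, choose the slope by sample splitting, and prove risk bounds. Here we identify the critical slope itself and obtain the exact limit law. Counting blocks as degrees of freedom is due to Meyer and Woodroofe [17]. The number of jumps of the Grenander estimator was studied by Groeneboom [10], whose identity (14) below supplies our constant. For comparison, the critical penalty for Gaussian linear models is $1/2$ on our scale [4]. Our classes of distributions are defined by a convex ordering, as in [3], and the equivalence in Lemma 1 is familiar from the theory of $\rho$-concavity [7].

The paper is organized as follows. Section 2 introduces the estimators and characterizes the NPMLE. The main results are stated in Section 3. Consistency is proved in Section 4, and the inverse processes are studied in Section 5. Section 6 derives the limit distribution and Section 7 treats the selection of the reference. The proof of one preparatory lemma is deferred to an appendix.

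## 2. Definitions and assumptions

We observe independent copies $(T_i,\Delta_i,Z_i)$, $i=1,\ldots,n$, of a follow-up time, an event indicator and a covariate vector. The event time and the censoring time are independent given $Z$, and the event time has conditional hazard $\lambda_0(x)e^{\beta_0'Z}$. Let $\tau$ be the right end point of the support of $T$, and let $\hat\beta_n$ be the maximum partial likelihood estimator. Braces denote indicators, and $\Lambda(x)=\int_0^x\lambda(u)\,du$ for any hazard $\lambda$. We assume the following throughout.

**(A1)** $\tau<\infty$ and $\Lambda_0(\tau)<\infty$, $\lambda_0$ is positive and left-continuous on $(0,\tau]$, and $T$ has no atoms in $[0,\tau)$.

**(A2)** $\sup_{|\beta-\beta_0|\le\varepsilon}E[|Z|^2e^{2\beta'Z}]<\infty$ for some $\varepsilon>0$, and $\hat\beta_n-\beta_0=O_p(n^{-1/2})$.

These conditions cover the setting of [15] for a decreasing density; for the rate of $\hat\beta_n$, see [23]. Define
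$$
\Phi_n(x)=\frac1n\sum_{i=1}^n\{T_i\ge x\}e^{\hat\beta_n'Z_i},\qquad V_n(x)=\frac1n\sum_{i=1}^n\Delta_i\{T_i\le x\},
$$
with population versions $\Phi(x)=E[\{T\ge x\}e^{\beta_0'Z}]$ and $V(x)=\int_0^x\lambda_0\Phi\,du$. We also regard $V_n$ as a measure. The Breslow estimator is $\Lambda_n(x)=\int_{(0,x]}dV_n/\Phi_n$. The observed event times are $X_1<\cdots<X_d$, and $X_0=0$. As in [15], we plug in $\hat\beta_n$, so that the loglikelihood divided by $n$ is, up to a constant,
$$
L_n(\lambda)=\int\log\lambda\,dV_n-\int_0^\tau\lambda\Phi_n\,du. \tag{1}
$$

### 2.1 The reference subject

A subject with relative risk $\theta$ has density $\theta\lambda e^{-\theta\Lambda}$. For $\theta\ge0$, let $\mathcal M_\theta$ be the class of left-continuous integrable functions $\lambda:(0,\tau]\to[0,\infty)$ for which $\lambda e^{-\theta\Lambda}$ is nonincreasing. Thus $\mathcal M_1$ is the decreasing baseline density model and $\mathcal M_0$ is the decreasing hazard model.

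**Lemma 1.** *A left-continuous integrable $\lambda\ge0$ belongs to $\mathcal M_\theta$ if and only if $\mu(x)=1/\lambda(x)+\theta x$ is nondecreasing, where $1/0=\infty$.*

*Proof.* Under either condition, the set where $\lambda>0$ is an interval starting at zero, on which $1/\lambda$ has locally bounded variation. On this interval $d(e^{\theta\Lambda}/\lambda)=e^{\theta\Lambda}\,d\mu$. ∎

The classes therefore increase with $\theta$. We assume that $\lambda_0$ belongs to one of them and define the *critical risk*
$$
\theta_*=\min\{\theta\ge0:\lambda_0\in\mathcal M_\theta\}.
$$
Then $\lambda_0$ is bounded on $[\varepsilon,\tau]$ for each $\varepsilon>0$. If $\lambda_0$ is continuously differentiable, then $\theta_*=\max(0,\sup\lambda_0'/\lambda_0^2)$. We write $\mu_\theta(x)=1/\lambda_0(x)+\theta x$.

### 2.2 Maximum likelihood estimator

Fix $\theta\ge0$. Where $\mu$ equals a constant $c$, the hazard equals $q_c(u)=1/(c-\theta u)$ and the density of the reference subject is constant. For $a\le b$ and $c>\theta b$, define
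$$
G_n(c;a,b)=\int_{(a,b]}q_c\,(dV_n-q_c\Phi_n\,du),\qquad G_n(c;b,a)=-G_n(c;a,b).
$$
An interval $(a,b]$ with end points among the $X_j$ is *balanced at level $c$* if $G_n(c;a,x)\le0$ for $a<x\le b$, with equality at $x=b$. In that case also $G_n(c;x,b)\ge0$.

We call $\lambda\in\mathcal M_\theta$ *stationary* if it vanishes after $X_d$ and each maximal interval of $(0,X_d]$ on which $\mu$ is constant is balanced at that constant. These intervals are the *blocks*, and their end points are the *knots*. Since (1) does not involve values of $\lambda$ beyond $\max_iT_i$, we set maximizers equal to zero there.

**Lemma 2.** *If $n\Phi_n(X_d)>\theta$, then $L_n$ attains its maximum over $\mathcal M_\theta$, and every maximizer is stationary. If $n\Phi_n(X_d)<\theta$, then $L_n$ is unbounded.*

*Proof.* Replace $\mu$ by $m_j=\mu(X_j)$ on $(X_{j-1},X_j]$, and by $\infty$ after $X_d$. This lowers $\lambda$ without changing it at the event times. It remains to maximize $\sum_j\ell_j(m_j)$ over $m_1\le\cdots\le m_d$ with $m_j>\theta X_j$, where
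$$
\ell_j(c)=\frac1n\log q_c(X_j)-\int_{X_{j-1}}^{X_j}q_c\Phi_n\,du,\qquad \ell_j'(c)=-G_n(c;X_{j-1},X_j).
$$
We have $\ell_j(c)\to-\infty$ as $c\to\infty$. For $\theta>0$ and $c\downarrow\theta X_j$,
$$
\ell_j(c)=\big(\Phi_n(X_j)/\theta-1/n\big)\log(c-\theta X_j)+O(1),
$$
and for $\theta=0$, $\ell_j(c)\to-\infty$ as $c\downarrow0$. This proves existence and unboundedness. Lowering the $m_j$ on an initial part of a block, or raising them on a final part, shows that the blocks of a maximizer are balanced. ∎

We denote a measurable choice of maximizer by $\hat\lambda_{n,\theta}$ and its number of blocks by $K_n(\theta)$.

*Remark.* The likelihood can have several local maxima. Take $\theta=1$, follow-up times $(0.5,0.99,1)$, indicators $(0,1,1)$ and relative risks $(10,0.01,1.01)$. For $m_1=m_2=1/p$,
$$
3L_n=2\log p+10\log(1-p/2)-0.99\log(1-0.99p)+0.01\log(1-p).
$$
The derivative is positive near $0$ and at $0.9$, and negative at $0.5$ and $0.9999$. This gives two local maxima. Since $\ell_2$ decreases for $c>1.0001$, both are also local maxima subject to $m_1\le m_2$.

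The substitute for concavity is the following identity. Inserting $q_c(x)=q_c(a)+\theta\int_a^xq_c^2\,du$ in the definition of $G_n$ gives
$$
\frac{G_n(c;a,b)}{q_c(a)}=V_n(a,b]-\int_a^b\big(\Phi_n(u)-\theta V_n[u,b]\big)\frac{q_c(u)^2}{q_c(a)}\,du. \tag{2}
$$
Put $\rho(a,b]=\theta(\Lambda_n(b)-\Lambda_n(a))$, and call $(a,b]$ *light* if $\rho(a,b]<1$. Because $\Phi_n$ is nonincreasing,
$$
(1-\rho(a,b])\,\Phi_n(u)\le\Phi_n(u)-\theta V_n[u,b]\le\Phi_n(u),\qquad a<u\le b. \tag{3}
$$
Moreover, $q_c(u)/q_c(a)=1+\theta(u-a)q_c(u)$, so that
$$
\frac{q_c(u)^2}{q_c(a)}-\frac{q_m(u)^2}{q_m(a)}=(q_c(u)-q_m(u))\big[1+\theta(u-a)(q_c(u)+q_m(u))\big]. \tag{4}
$$
Hence, for a light interval in $(0,X_d]$, the right side of (2) is strictly increasing in $c$. If $b$ is an event time, it increases from $-\infty$ to $V_n(a,b]>0$ and has exactly one zero.

For $\lambda\in\mathcal M_\theta$ and $c>0$, define the inverse $U(c)=\sup\{x\in(0,\tau]:\mu(x)\le c\}$, with $\sup\emptyset=0$. Then $\theta U(c)<c$, and we have the switching relation
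$$
\mu(x)\le c\iff x\le U(c).
$$
Hats and tildes on $\mu$, $U$ and $\Lambda$ refer to the corresponding estimator.

**Lemma 3.** *Let $\hat\lambda$ be stationary, let $x$ be a knot, and let $y\in[0,\tau]$ with $\theta y<c$. Suppose that either $y\le x$ and $\hat\mu\le c$ on $I=(y,x]$, or $y>x$ and $\hat\mu\ge c$ on $I=(x,y]$. If $\rho(I\cap B)\le\rho<1$ for each block $B$, then*
$$
G_n(c;x,y)\le-(1-\rho)\int_Iq_c\,|q_c-\hat\lambda|\,\Phi_n\,du. \tag{5}
$$
*In particular, this applies to $x=\hat U(c)$.*

*Proof.* In the first case, $I$ is a union of final parts $(a,b]$ of blocks with levels $m\le c$, and $G_n(m;a,b)\ge0$ for each of them. The factor in square brackets in (4) is at least $q_c(u)/q_c(a)$. Comparing (2) at $c$ and at $m$, and using (3), we find
$$
G_n(c;a,b)\ge(1-\rho)\int_a^bq_c\,|q_c-q_m|\,\Phi_n\,du.
$$
Summation gives (5). In the second case we use initial parts of blocks, for which $m\ge c$ and $G_n(m;a,b)\le0$, in the same way. Beyond $X_d$ the contribution is exactly $-\int q_c^2\Phi_n\,du$. ∎

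This suggests a version of the pool adjacent violators algorithm [20]. Start with the intervals $(X_{j-1},X_j]$. Assign to each interval the zero of (2) as its level, and merge two neighbours whenever their levels are not strictly increasing. We say that the algorithm *succeeds* if every interval that it meets is light. It solves at most $2d-1$ monotone equations in one variable, and it always succeeds when $\theta\Lambda_n(\tau)<1$.

**Lemma 4.** *(i) If $\hat\lambda$ is stationary and $\rho=\max_B\rho(B)<1$, then for all $\lambda\in\mathcal M_\theta$,*
$$
L_n(\hat\lambda)-L_n(\lambda)\ge(1-\rho)\int_0^\tau\big(\lambda^{1/2}-\hat\lambda^{1/2}\big)^2\Phi_n\,du. \tag{6}
$$
*(ii) As long as the algorithm meets only light intervals, these are balanced. If it succeeds, its output is the unique NPMLE.*

*Proof.* We have $\partial_c\log q_c=-q_c$ and $\partial_cq_c=-q_c^2$. Hence, for $\lambda_1,\lambda_2\in\mathcal M_\theta$ that are positive at the event times, Fubini's theorem and the switching relation give
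$$
L_n(\lambda_2)-L_n(\lambda_1)=\int_0^\infty G_n(c;U_1(c),U_2(c))\,dc. \tag{7}
$$
Take $\lambda_1=\hat\lambda$ and $\lambda_2=\lambda$, apply (5), and integrate over $c$ first. The result is
$$
L_n(\hat\lambda)-L_n(\lambda)\ge(1-\rho)\int_0^\tau\big(\lambda-\hat\lambda-\hat\lambda\log(\lambda/\hat\lambda)\big)\Phi_n\,du,
$$
and (6) follows from $\log s\le2(\sqrt s-1)$.

For (ii), the initial intervals are balanced because they have no event times in their interior. Suppose that $(a,b]$ and $(b,e]$ are balanced at levels $c_1\ge c_2$ and that $(a,e]$ is light. Then $G_n(c_2;a,e)\le0\le G_n(c_1;a,e)$, so the new level $c$ lies in $[c_2,c_1]$. By the monotonicity of (2), $G_n(c;a,x)\le0$ for $x\le b$ and $G_n(c;x,e)\ge0$ for $x\ge b$. Thus $(a,e]$ is balanced. The output is therefore stationary, and (i) applies. ∎

### 2.3 Grenander type estimator

Let $\varphi_\theta(s)=(1-e^{-\theta s})/\theta$ and $\varphi_0(s)=s$. Define $\tilde\Lambda_{n,\theta}$ by letting $\varphi_\theta(\tilde\Lambda_{n,\theta})$ be the least concave majorant (LCM) of $\varphi_\theta(\Lambda_n)$ on $[0,\tau]$, and let $\tilde\lambda_{n,\theta}$ be its left derivative. Then $\tilde\mu$ is constant between the vertices of the LCM, which we again call knots. We have $\Lambda_n\le\tilde\Lambda$, with equality at the knots, and $\tilde\lambda-q_c$ has the sign of $c-\tilde\mu$. Therefore
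$$
\tilde U(c)\ \text{ maximizes }\ y\mapsto\Lambda_n(y)-\int_0^yq_c\,du. \tag{8}
$$

The density $f(x|r)=r\lambda_0(x)e^{-r\Lambda_0(x)}$ of a subject with relative risk $r$ is estimated by substituting $\hat\lambda_{n,\theta}$ or $\tilde\lambda_{n,\theta}$ for $\lambda_0$. The resulting estimators $\hat f_{n,\theta}(x|r)$ and $\tilde f_{n,\theta}(x|r)$ are nonincreasing for $r\ge\theta$. The estimator in [15] is $\tilde f_{n,1}(x|1)$, and the NPMLE postponed there is $\hat f_{n,1}(x|1)$.

### 2.4 Choice of the reference

Let $\gamma\ge0$ and let $\bar\theta_n$ be an upper bound, which may depend on the data. We take for $\hat\theta_n$ any measurable point of $[0,\bar\theta_n]$ at which
$$
nL_n(\hat\lambda_{n,\theta})-\gamma K_n(\theta) \tag{9}
$$
is within $1$ of its supremum. Akaike's criterion corresponds to $\gamma=1$.

For bounded covariates, a natural choice is $\bar\theta_n=\max_ie^{\hat\beta_n'Z_i}$. An invertible affine recoding of the covariates multiplies all fitted relative risks by a common factor $s$. It maps $(\lambda,\theta,\bar\theta_n)$ to $(\lambda/s,s\theta,s\bar\theta_n)$ and changes (9) by a constant. With this choice, the fitted densities of the subjects therefore do not depend on the coding.

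For the results on selection we need one more condition.

**(A3)** On $[0,\tau]$, $\lambda_0$ is positive and continuously differentiable and $\Phi$ is Lipschitz, with $\Phi(\tau)>0$.

The last requirement holds when follow-up is ended at a fixed time at which subjects are still at risk.

## 3. Main results

The first theorem shows that several local maxima are a small sample phenomenon for every reference above the critical one.

**Theorem 1.** *Assume (A1) and (A2), and let $0\le\theta_n\to\theta\ge\theta_*$ in probability.*

*(i) With probability tending to one $\hat\lambda_{n,\theta_n}$ exists, and $\hat\lambda_{n,\theta_n}(x)\to\lambda_0(x)$ in probability at each continuity point $x\in(0,\tau)$.*

*(ii) Suppose that $\mu_\theta$ is strictly increasing, as is the case for $\theta>\theta_*$. Then $\max_B\rho(B)\to0$ in probability. With probability tending to one, the NPMLE is the only stationary function and the algorithm succeeds.*

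Let $\mathbb W$ be standard two-sided Brownian motion and let $\mathbb C=\operatorname{argmax}_t\{\mathbb W(t)-t^2\}$. Put
$$
\kappa_\theta=\theta\lambda_0^2-\lambda_0',\qquad A_\theta=\left(\frac{4\lambda_0\kappa_\theta}{\Phi}\right)^{1/3},\qquad \nu_\theta=\left(\frac{\Phi\kappa_\theta^2}{4\lambda_0}\right)^{1/3}.
$$

**Theorem 2.** *Assume (A1) and (A2), and let $\theta\ge\theta_*$. Suppose that $\lambda_0$ is continuously differentiable near $x_0\in(0,\tau)$ and that $\kappa_\theta(x_0)>0$.*

*(i) If $0\le\theta_n\to\theta$ in probability, then*
$$
n^{1/3}\big(\hat\lambda_{n,\theta_n}(x_0)-\lambda_0(x_0)\big)\xrightarrow{d}A_\theta(x_0)\,\mathbb C.
$$

*(ii) For every $r>0$,*
$$
n^{1/3}\big(\hat f_{n,\theta}(x_0|r)-f(x_0|r)\big)\xrightarrow{d}re^{-r\Lambda_0(x_0)}A_\theta(x_0)\,\mathbb C,
$$
*and $n^{1/3}\big(\hat f_{n,\theta}(x_0|r)-\tilde f_{n,\theta}(x_0|r)\big)\to0$ in probability.*

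For $\theta=r=1$, the constant in (ii) is $|4f_0f_0'(1-F_0)/\Phi|^{1/3}$ at $x_0$, where $f_0$ and $F_0$ are the baseline density and distribution function. The NPMLE thus has the limit found for the Grenander type estimator in Theorem 4 of [15]. Without covariates we recover the corresponding results of [11, 12].

Since $A_\theta$ is strictly increasing in $\theta$, the best reference is $\theta_*$, for all subjects and all times at once. The next theorem explains why it can be found. Let $k_1=8E\mathbb C^2\approx2.108$ and
$$
J(\theta)=\int_0^\tau\nu_\theta(x)\,dx.
$$
Under (A3), $J$ is continuous and strictly increasing on $[\theta_*,\infty)$.

**Theorem 3.** *Assume (A1)–(A3) and let $\theta>\theta_*$. Then, in probability,*
$$
n^{-1/3}K_n(\theta)\to k_1J(\theta),\qquad n^{2/3}\big(L_n(\hat\lambda_{n,\theta})-L_n(\lambda_0)\big)\to\tfrac34k_1J(\theta).
$$

**Theorem 4.** *Assume (A1)–(A3), and let $\bar\theta_n\to\bar\theta\in(\theta_*,\infty)$ in probability.*

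*(i) If $\gamma<3/4$, then $\hat\theta_n\to\bar\theta$ in probability.*

*(ii) If $\gamma>3/4$, then $\hat\theta_n\to\theta_*$ in probability. Moreover, for every $r>0$ and every $x_0\in(0,\tau)$ with $\kappa_{\theta_*}(x_0)>0$,*
$$
n^{1/3}\big(\hat f_{n,\hat\theta_n}(x_0|r)-f(x_0|r)\big)\xrightarrow{d}re^{-r\Lambda_0(x_0)}A_{\theta_*}(x_0)\,\mathbb C.
$$

If $f_0'<0$ on $[0,\tau]$, then $\theta_*<1$, and the limit variance in (ii) is that of the estimator in [15] multiplied by $(\kappa_{\theta_*}/\kappa_1)^{2/3}<1$. For example, the Gompertz hazard $\lambda_0(x)=e^{x/4}$ has a decreasing density and $\theta_*=1/4$. At $x_0=1$ the factor is $0.17$, which corresponds to a sample about fourteen times as large.

These results hold for a fixed $\lambda_0$. Consistency of $\hat\theta_n$ cannot be uniform, because an undetectable local perturbation can make $\theta_*$ arbitrarily large; compare [5]. We do not treat $\gamma=3/4$, nor points where $\kappa_{\theta_*}$ vanishes.

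## 4. Consistency

Let $\Phi_n^0$ be defined as $\Phi_n$, with $\beta_0$ in place of $\hat\beta_n$. The process $M_n(x)=V_n(x)-\int_0^x\lambda_0\Phi_n^0\,du$ is a martingale with jumps $1/n$ and predictable variation $n^{-1}\int_0^x\lambda_0\Phi_n^0\,du$; see [2].

**Lemma 5.** *The differences $V_n-V$, $\Phi_n-\Phi$ and $\Phi_n-\Phi_n^0$ are $O_p(n^{-1/2})$ uniformly on $[0,\tau]$. The same holds for $\Lambda_n-\Lambda_0$ on $[0,M]$, for each $M<\tau$. Moreover, $\sup_{[0,\tau]}|\Lambda_n-\Lambda_0|\to0$ in probability.*

*Proof.* The rates follow from Donsker's theorem and a Taylor expansion in $\beta$, as in Lemma 4 and Theorem 5 of [15]. For the last statement, let $\Lambda_n^0=\int dV_n/\Phi_n^0$. The martingale property gives
$$
E[\Lambda_n^0(\tau)-\Lambda_n^0(M)]\le\Lambda_0(\tau)-\Lambda_0(M),
$$
so $\Lambda_n^0$ is uniformly consistent on $[0,\tau]$. In particular its largest jump tends to zero, which means that $n\Phi_n^0(X_d)\to\infty$.

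By (A2), $E[|Z|^4e^{\beta_0'Z}]<\infty$. Hence the subjects with $|Z_i|>n^{1/4}$ contribute $O_p(1)$ to $n\Phi_n^0(0)$. For the others, $e^{(\hat\beta_n-\beta_0)'Z_i}\to1$ uniformly. Thus $\Phi_n\ge\Phi_n^0/2$ on $[0,X_d]$ with probability tending to one, and the tail of $\Lambda_n$ is then at most twice that of $\Lambda_n^0$. ∎

By passing to subsequences, it suffices to prove Theorem 1 for a deterministic sequence of samples for which
$$
V_n\to V,\quad\Phi_n\to\Phi,\quad\Lambda_n\to\Lambda_0\quad\text{uniformly on }[0,\tau]. \tag{10}
$$
At stage $n$, the functions $q_c$ and $G_n$ are formed with $\theta_n$.

**Lemma 6.** *Assume (10) and $\theta_n\to\theta\ge\theta_*$. Let $(a_n,b_n]$ be balanced at level $c_n$, where $a_n\to a$ and $b_n\to b>a$. Then $\mu_\theta$ is constant on $(a,b)$, and $c_n$ converges to this constant.*

*Proof.* Consider a subsequence along which $c_n\to c\in[\theta b,\infty]$. Take $x\in(a,b)$ with $\theta(\Lambda_0(b)-\Lambda_0(x))<1/2$. Since $G_n(c_n;x,b_n)\ge0$, (2) and (3) give, for large $n$,
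$$
V_n(x,b_n]\ge\tfrac12q_{c_n}(x)\int_x^{b_n}\Phi_n\,du.
$$
Hence $c-\theta x\ge1/(2\sup_{(x,b)}\lambda_0)$. Letting $x\uparrow b$ shows that $c>\theta b$.

It follows that $q_{c_n}\to q_c$ uniformly near $[a,b]$, where $q_\infty=0$, and that $q_{c_n}/q_{c_n}(a_n)$ converges uniformly to a positive continuous function $w$. In the limit, the balance conditions become
$$
I(x)=\int_a^xw(\lambda_0-q_c)\Phi\,du\le0,\qquad I(b)=0.
$$
The integrand has the sign of the nonincreasing function $c-\mu_\theta$. So $I$ is first nondecreasing and then nonincreasing, which forces $I\equiv0$. Hence $\mu_\theta=c$ on $(a,b)$. ∎

*Proof of Theorem 1.* Since $1/(n\Phi_n(X_d))$ is a jump of $\Lambda_n$, it tends to zero, and existence follows from Lemma 2. Note also that $X_d\to\tau$.

Let $x$ be a continuity point, and let $(a_n,b_n]$ be the block containing it. Suppose that $\hat\mu(x)<c<\mu_\theta(x)$ along a subsequence, where we may take $c>\theta x$. By Lemma 6, $b_n\to x$. Choose $y<x$ such that $\mu_\theta>c$ on $[y,x]$ and $\theta(\Lambda_0(x)-\Lambda_0(y))<1$. Lemma 3 gives $G_n(c;y,b_n)\ge0$ for large $n$, whereas
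$$
G_n(c;y,b_n)\to\int_y^xq_c(\lambda_0-q_c)\Phi\,du<0.
$$
This is a contradiction. If $\hat\mu(x)>c>\mu_\theta(x)$ along a subsequence, then $a_n\to x$, and the same argument applies to $(a_n,y]$ with $y>x$. This proves (i).

If $\mu_\theta$ is strictly increasing, Lemma 6 shows that the maximal length of a balanced interval tends to zero. By (10), so does the maximal value of $\rho$ on such intervals. For large $n$, every stationary function is therefore the unique NPMLE, by Lemma 4(i). The initial intervals of the algorithm are light, and so is any union of two adjacent balanced intervals. Hence the algorithm succeeds, by Lemma 4(ii). ∎

For fixed $\theta\ge\theta_*$, the estimator $\tilde\lambda_{n,\theta}$ is also consistent at continuity points. Indeed, by Marshall's lemma [20], the concave functions $\varphi_\theta(\tilde\Lambda_{n,\theta})$ converge uniformly to $\varphi_\theta(\Lambda_0)$, so their derivatives converge. To pass from hazards to densities we need one more lemma.

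**Lemma 7.** *Under the conditions of Theorem 2, both $\hat\Lambda_{n,\theta}(x_0)$ and $\tilde\Lambda_{n,\theta}(x_0)$ are equal to $\Lambda_0(x_0)+O_p(n^{-1/2})$.*

*Proof.* Fix a continuity point $M\in(x_0,\tau)$. Since $\mu_\theta(M)>\mu_\theta(x_0)$, there is a knot $b\in[x_0,M]$ with probability tending to one. Put $w=\Phi_ne^{\theta\hat\Lambda}$. On a block with level $c$, the function $e^{\theta\hat\Lambda}$ is a constant multiple of $q_c$. Hence
$$
D(x)=\int_{(0,x]}w\,d(\Lambda_n-\hat\Lambda)
$$
is nonpositive and vanishes at the knots.

We first show that $\theta\hat\Lambda(M)=O_p(1)$. Choose $\varepsilon\in(0,x_0)$ with $\theta V(\varepsilon)<\Phi(\varepsilon)/2$, and let $a$ be the last knot before $\varepsilon$. From $D(a)=0$ we get
$$
\Phi_n(\varepsilon)\big(e^{\theta\hat\Lambda(a)}-1\big)\le\theta e^{\theta\hat\Lambda(a)}V_n(\varepsilon),
$$
so $e^{\theta\hat\Lambda(a)}\le2$ with probability tending to one. On $(a,\varepsilon]$ we have $\hat\lambda\le\hat\lambda(\varepsilon)$. On $[\varepsilon,M]$, $\hat\lambda$ is uniformly $O_p(1)$, by the monotonicity of $\hat\mu$ and Theorem 1(i) applied on a fine grid. It follows that the suprema and variations of $w$ and $1/w$ on $[0,M]$ are $O_p(1)$.

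By integration by parts, $D_1(x)=\int_{(0,x]}w\,d(\Lambda_n-\Lambda_0)$ is $O_p(n^{-1/2})$ uniformly on $[0,M]$. On each block, $D-D_1=\int w(\lambda_0-\hat\lambda)\,du$ is first nondecreasing and then nonincreasing. Its minimum over the block is thus attained at a knot, where it equals $-D_1$. Therefore $0\ge D\ge-2\sup|D_1|$ on $[0,b]$, and
$$
\Lambda_n(x_0)-\hat\Lambda(x_0)=\int_{(0,x_0]}w^{-1}\,dD=O_p(n^{-1/2}).
$$
For $\tilde\Lambda$, the same argument applies with $w=1$. ∎

## 5. Inverse processes

Let $R_n(y)=V_n(y)-\int_0^y\lambda_0\Phi_n\,du$ and $\sigma^2=\lambda_0/\Phi$, and define
$$
\mathbb W_{n,x}(t)=n^{2/3}\big[R_n(x+n^{-1/3}t)-R_n(x)\big].
$$

**Lemma 8.** *Let $I\subset[0,\tau]$ be a compact interval on which $\lambda_0$ is continuous.*

*(i) For finitely many interior points $x$ of $I$, the processes $\mathbb W_{n,x}$ converge jointly in distribution, uniformly on compacts, to $\Phi(x)\sigma(x)\mathbb W_x$, where the $\mathbb W_x$ are independent two-sided Brownian motions. At the end points of $I$ they are asymptotically equicontinuous.*

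*(ii) There are variables $Q_n(x)$ with $\sup_{n,x\in I}EQ_n(x)^2<\infty$ such that, with probability tending to one,*
$$
|\mathbb W_{n,x}(t)|\le Q_n(x)(1+|t|)^{2/3}\quad\text{whenever }x\in I\text{ and }x+n^{-1/3}t\in I.
$$

*Proof.* Replacing $R_n$ by $M_n$ changes $\mathbb W_{n,x}(t)$ by $O_p(n^{-1/6})|t|$, uniformly in $x$ and $t$. As $|t|\le\tau n^{1/3}$, this is $O_p(n^{-1/18})|t|^{2/3}$. So we may work with $M_n$.

Part (i) follows from Rebolledo's theorem [2], applied to the martingale obtained by concatenating the rescaled windows around the points $x$. By Doob's inequality, the supremum of the rescaled martingale over $|t|\le2^k$ has second moment at most $C2^k$. Part (ii) follows since $\sum_k2^k2^{-4k/3}<\infty$. ∎

Call a deterministic sequence of samples *regular at $x$* if three conditions hold: (10) is satisfied, $\mathbb W_{n,x}$ converges uniformly on compacts to a continuous function $\Phi(x)\sigma(x)\mathbb W_x$, and the bound in Lemma 8(ii) holds on a neighbourhood of $x$ with a constant in place of $Q_n(x)$.

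By Prohorov's theorem and the almost sure representation theorem [24], every subsequence has a further subsequence along which the samples have versions that are almost surely regular at finitely many prescribed points. A tight random sequence $\theta_n$ can at the same time be taken to converge almost surely. It therefore suffices to study regular sequences.

In the next two lemmas, the sequence is regular at $x\in(0,\tau)$, $\lambda_0$ is continuously differentiable near $x$, and $\theta\ge\theta_*$ satisfies $\kappa_\theta(x)>0$. Define
$$
\mathbb Z_\theta(t)=\sigma(x)\mathbb W_x(t)-\tfrac12\kappa_\theta(x)t^2,
$$
and, for a sequence $\theta_n$,
$$
c_n(a)=\theta_nx+\frac1{\lambda_0(x)+an^{-1/3}},\qquad t_n(a)=n^{1/3}\big[\hat U(c_n(a))-x\big].
$$
The switching relation becomes
$$
n^{1/3}\big(\hat\lambda_{n,\theta_n}(x)-\lambda_0(x)\big)\ge a\iff t_n(a)\ge0. \tag{11}
$$

**Lemma 9.** *If $\theta_n\to\theta$ and $a_n\to a$, then $t_n(a_n)$ is bounded and each of its limit points maximizes $\mathbb Z_\theta(t)-at$. For $\theta_n\equiv\theta$ the same holds with $\tilde U$ in place of $\hat U$. Moreover,*
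$$
n^{2/3}G_n\big(c_n(0);x,\hat U(c_n(0))\big)\to\lambda_0(x)\Phi(x)\max_t\mathbb Z_\theta(t). \tag{12}
$$

*Proof.* Write $c_n=c_n(a_n)$. Then $c_n\to\mu_\theta(x)$, and $\mu_\theta$ is strictly increasing near $x$. By consistency, $\hat U(c_n)\to x$. For large $n$, a small fixed neighbourhood $N$ of $x$ is light. By Lemma 3, $\hat U(c_n)$ then maximizes over $N$ the function
$$
y\mapsto\int_x^yw_n\,dR_n-\int_x^yw_n(q_{c_n}-\lambda_0)\Phi_n\,du, \tag{13}
$$
with $w_n=q_{c_n}$. By (8), $\tilde U(c_n)$ does the same with $w_n=1/\Phi_n$. In both cases $w_n$ is monotone and converges uniformly on $N$ to a positive continuous function $w$. Furthermore,
$$
q_{c_n}(u)-\lambda_0(u)=a_nn^{-1/3}+(u-x)\big[\theta_nq_{c_n}(u)q_{c_n}(x)-\lambda_0'(u')\big]
$$
for some $u'$ between $u$ and $x$. The factor in square brackets tends to $\kappa_\theta(x)$ as $n\to\infty$ and $u\to x$, and it exceeds $\kappa_\theta(x)/2$ on $N$ if $N$ is small.

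Put $y=x+n^{-1/3}t$, multiply (13) by $n^{2/3}/(w(x)\Phi(x))$, and integrate the first term by parts. The resulting function converges to $\mathbb Z_\theta(t)-at$ uniformly on compacts. On the rescaled neighbourhood it is at most $C(1+|t|)-t^2/C$, and it vanishes at zero. All assertions follow. ∎

Let $h_n(x,\theta)$ be $n^{1/3}$ times the length of the block of $\hat\lambda_{n,\theta}$ that contains $x$, with $h_n=\infty$ for $x>X_d$. By the law of the iterated logarithm, $\mathbb Z_\theta$ almost surely does not touch its LCM at zero. Let $t_-<0<t_+$ be the nearest points of contact, and put $h(x,\theta)=t_+-t_-$.

**Lemma 10.** *For almost every path $\mathbb W_x$, we have $h_n(x,\theta)\to h(x,\theta)$. Moreover, $\limsup_n h_n(x,\theta_n)\le h(x,\theta)$ for every sequence $\theta_n\to\theta'\ge\theta$.*

*Proof.* Almost surely, no line touches $\mathbb Z_\theta$ from above at three points. To see this, take rationals $s<s'$ between the second and the third point. The slope of the line is one of the countably many slopes of linear pieces of the LCM of $\mathbb Z_\theta$ on $(-\infty,s]$. Given the increments outside $[s,s']$, a third contact requires the increment over $[s,s']$ to lie in a countable set.

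Let $a_0$ be the slope of the LCM on $[t_-,t_+]$. The maximizers of $\mathbb Z_\theta(t)-at$ then tend to $t_-$ as $a\downarrow a_0$, and to $t_+$ as $a\uparrow a_0$. If $\theta'=\theta$, Lemma 9 shows that $t_-$ and $t_+$ are limits of rescaled knots. If $\theta'>\theta$, then $t_\pm$ is the unique maximizer of
$$
\mathbb Z_\theta(t)-a_0t-\tfrac12(\kappa_{\theta'}(x)-\kappa_\theta(x))(t-t_\pm)^2,
$$
which is $\mathbb Z_{\theta'}$ plus an affine function. Lemma 9, applied to $\theta'$, gives the same conclusion. This proves the upper bound.

Finally, let $\theta_n\equiv\theta$, and suppose that rescaled knots converge to a point of $(t_-,t_+)$. They eventually lie strictly between $t_n(a_0+1)$ and $t_n(a_0-1)$, so they are of the form $t_n(a_n)$ with $a_n$ bounded. By Lemma 9 their limit is a point of contact, which is impossible. ∎

## 6. Limit distribution

*Proof of Theorem 2.* Let $D_\theta$ be the slope at zero of the LCM of $\mathbb Z_\theta$, for $x=x_0$. The maximizers of $\mathbb Z_\theta(t)-at$ are positive for $a<D_\theta$ and negative for $a>D_\theta$. By (11) and Lemma 9, along regular sequences,
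$$
n^{1/3}\big(\hat\lambda_{n,\theta_n}(x_0)-\lambda_0(x_0)\big)\to D_\theta\quad\text{and}\quad n^{1/3}\big(\tilde\lambda_{n,\theta}(x_0)-\lambda_0(x_0)\big)\to D_\theta.
$$
By Brownian scaling, the maximizer of $\mathbb Z_\theta(t)-at$ is distributed as $\mathbb C/\nu_\theta-a/\kappa_\theta$, with all functions evaluated at $x_0$. Hence $D_\theta$ is distributed as $(\kappa_\theta/\nu_\theta)\mathbb C=A_\theta\mathbb C$. This proves (i), and (ii) follows from Lemma 7. ∎

## 7. Selection of the reference

We now assume (A3). We use the following result of Groeneboom [10, Lemmas 2.3 and 2.4]. The expected number of jumps of $a\mapsto\operatorname{argmax}_t\{\mathbb W(t)-(t-a)^2\}$ in an interval of unit length is
$$
k_1=8E\mathbb C^2=\tfrac83E\max_t\{\mathbb W(t)-t^2\}. \tag{14}
$$
Each jump corresponds to a linear piece of the LCM of $\mathbb W(t)-t^2$, and the jump times and the pieces are jointly stationary. Spreading a unit mass from each jump time uniformly over its piece shows that $k_1$ is also the expected inverse length of the piece containing zero.

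Since $\mathbb Z_\theta(t/\nu_\theta)$ is distributed as $\frac12\kappa_\theta\nu_\theta^{-2}(\mathbb W(t)-t^2)$, and $\mu_\theta'=\kappa_\theta/\lambda_0^2$, we obtain
$$
E\frac1{h(x,\theta)}=k_1\nu_\theta(x),\qquad \mu_\theta'(x)\lambda_0(x)\Phi(x)\,E\max_t\mathbb Z_\theta(t)=\tfrac34k_1\nu_\theta(x). \tag{15}
$$

To integrate these local limits, we use an elementary averaging principle. Let $Y_n(x)$ be uniformly bounded random functions on a bounded set. Suppose that, for almost all pairs $(x,x')$, $(Y_n(x),Y_n(x'))$ converges in distribution to a pair $(Y(x),Y(x'))$ of independent variables. Then $\int Y_n\,dx\to\int EY\,dx$ in probability, because the mean converges and the variance tends to zero.

Local convergence says nothing about the two outer blocks or about very short blocks. These are controlled by the next lemma, which is proved in the appendix.

**Lemma 11.** *Let $\theta>\theta_*$.*

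*(i) The variables $1/\hat\mu(0+)$, $\hat\mu(X_d)$ and $n(\tau-X_d)$ are $O_p(1)$.*

*(ii) Let $S_n(\varepsilon)$ be the number of blocks shorter than $\varepsilon n^{-1/3}$. For every $\delta>0$,*
$$
\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}P\big(S_n(\varepsilon)>\delta n^{1/3}\big)=0.
$$

*Proof of Theorem 3.* Let $\psi_\varepsilon(h)=1/\max(h,\varepsilon)$. Since $n^{-1/3}K_n(\theta)=\int_0^\tau dx/h_n(x,\theta)$, we have
$$
0\le n^{-1/3}K_n(\theta)-\int_0^\tau\psi_\varepsilon(h_n(x,\theta))\,dx\le n^{-1/3}S_n(\varepsilon). \tag{16}
$$
By Lemmas 8 and 10 and the averaging principle, the integral converges to $\int_0^\tau E\psi_\varepsilon(h(x,\theta))\,dx$. Letting $\varepsilon\downarrow0$ and using (15) and Lemma 11(ii) proves the first statement.

For the second, let $U_0$ be the inverse of $\mu_\theta$. By (7),
$$
L_n(\hat\lambda_{n,\theta})-L_n(\lambda_0)=\int_0^\infty\xi_n(c)\,dc,\qquad\xi_n(c)=G_n(c;U_0(c),\hat U(c)).
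$$
Choose $H$ so large that $1/\lambda_0\ge1/H$ and $\mu_\theta\le H$. Consider the event on which:

- all blocks are light and have levels in $[1/H,H]$;
- $\sup_c|\hat U(c)-U_0(c)|\le1/(2H\theta)$;
- $\Phi(\tau)/2\le\Phi_n\le2\Phi(0)$;
- the bound in Lemma 8(ii) holds with $I=[0,\tau]$.

By Theorem 1 and Lemma 11(i), its probability is arbitrarily close to one for large $H$ and $n$. On this event $\xi_n\ge0$ by Lemma 3, and $\xi_n(c)=0$ for $c<1/H$. Also
$$
\int_H^\infty\xi_n(c)\,dc=\int_{X_d}^\tau q_H\Phi_n\,du=O_p(1/n).
$$

Now let $c\in[1/H,H]$, $x=U_0(c)$ and $t=n^{1/3}(\hat U(c)-x)$. Since $c-\theta x\ge1/H$, we have $1/H\le q_c\le2H$ between $x$ and $\hat U(c)$. Decompose $\xi_n(c)$ as in (13), and use $\lambda_0-q_c=\lambda_0q_c(c-\mu_\theta)$ and $\mu_\theta'\ge\theta-\theta_*$. This gives
$$
0\le n^{2/3}\xi_n(c)\le C\sup_{|s|\le|t|}|\mathbb W_{n,x}(s)|-\frac{t^2+n^{1/3}|t|\,|c-\mu_\theta(x)|}C, \tag{17}
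$$
where $C$ does not depend on $n$ or $c$. By Lemma 8(ii), it follows that
$$
n^{2/3}\xi_n(c)\le C'(1+Q_n(x))^{3/2},
$$
and the right side is uniformly integrable.

If $c\notin[\mu_\theta(0),\mu_\theta(\tau)]$, then (17) forces $t\to0$, so $n^{2/3}\xi_n(c)\to0$ in probability by Lemma 8(i). If $c=\mu_\theta(x)$ with $0<x<\tau$, the limit is given by (12), and the limits for different $c$ are independent.

Truncate $n^{2/3}\xi_n$ at a fixed level and apply the averaging principle. The truncation can then be removed by uniform integrability. After the substitution $c=\mu_\theta(x)$, the second formula in (15) gives the limit $\frac34k_1J(\theta)$. ∎

*Proof of Theorem 4.* Write $\hat\lambda_n=\hat\lambda_{n,\hat\theta_n}$, and fix $\theta'\in(\theta_*,\bar\theta)$. With probability tending to one, $\theta'\le\bar\theta_n$, and then
$$
n\big(L_n(\hat\lambda_{n,\theta'})-L_n(\hat\lambda_n)\big)\le\gamma\big(K_n(\theta')-K_n(\hat\theta_n)\big)+1. \tag{18}
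$$
If $\hat\theta_n\le\theta'$, then $\hat\lambda_n\in\mathcal M_{\theta'}$. By (6) and Theorem 1(ii), with probability tending to one we have in that case
$$
\frac{\Phi(\tau)}2\int_0^\tau\big(\hat\lambda_n^{1/2}-\hat\lambda_{n,\theta'}^{1/2}\big)^2du\le L_n(\hat\lambda_{n,\theta'})-L_n(\hat\lambda_n). \tag{19}
$$

We first exclude references that are too small. By (18) and Theorem 3, the right side of (19) is at most $O_p(n^{-2/3})$, and $\hat\lambda_{n,\theta'}\to\lambda_0$ in measure. If $P(\hat\theta_n\le\theta_*-\varepsilon)$ did not tend to zero, we could therefore extract a sequence in $\mathcal M_{\theta_*-\varepsilon}$ that converges almost everywhere to $\lambda_0$. By Lemma 1 and continuity, this would give $\lambda_0\in\mathcal M_{\theta_*-\varepsilon}$, which is false. Hence $\hat\theta_n\ge\theta_*-o_p(1)$.

Next we bound the number of blocks at a random reference. Let $\theta\ge\theta_*$, and let $\theta_n$ be a tight sequence with $\theta_n\ge\theta-o_p(1)$. By Lemma 10, for each $x\in(0,\tau)$ with $\kappa_\theta(x)>0$,
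$$
\big[\psi_\varepsilon(h_n(x,\theta))-\psi_\varepsilon(h_n(x,\theta_n))\big]^+\to0\quad\text{in probability}.
$$
Integrate over these $x$, use the averaging principle and the first inequality in (16), and let $\varepsilon\downarrow0$. This yields
$$
n^{-1/3}K_n(\theta_n)\ge k_1J(\theta)-o_p(1). \tag{20}
$$

Take a grid $\theta_*=u_0<u_1<\cdots<u_m$ with $u_m>\bar\theta$. Apply (20) to $\hat\theta_n$ with $\theta=u_0$, and to $\hat\theta_n\vee u_i$ with $\theta=u_i$ for $i\ge1$. The maximized likelihood is nondecreasing in $\theta$. So, on the event $u_i\le\hat\theta_n\vee\theta_*\le u_{i+1}$, Theorem 3 gives
$$
n^{-1/3}\big[nL_n(\hat\lambda_n)-nL_n(\lambda_0)-\gamma K_n(\hat\theta_n)\big]\le k_1\big[\tfrac34J(u_{i+1})-\gamma J(u_i)\big]+o_p(1).
$$
By (18) and Theorem 3, the left side is at least $k_1(\frac34-\gamma)J(\theta')-o_p(1)$. Refining the grid, we conclude that
$$
(\tfrac34-\gamma)\,J(\hat\theta_n\vee\theta_*)\ge(\tfrac34-\gamma)\,J(\theta')-o_p(1)
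$$
for every $\theta'\in(\theta_*,\bar\theta)$. Since $J$ is continuous and strictly increasing, $\hat\theta_n\to\bar\theta$ if $\gamma<3/4$, and $\hat\theta_n\to\theta_*$ if $\gamma>3/4$.

In the latter case, Theorem 2(i) applies to $\hat\lambda_n(x_0)$. It remains to show that $\hat\Lambda_n(x_0)-\Lambda_0(x_0)=o_p(n^{-1/3})$. Combine (18)–(20) and Theorem 3 with the triangle inequality in $L_2[0,x_0]$ to obtain
$$
n^{2/3}\big(\hat\Lambda_n(x_0)^{1/2}-\hat\Lambda_{n,\theta'}(x_0)^{1/2}\big)^2\le\frac{2\gamma k_1}{\Phi(\tau)}\big(J(\theta')-J(\theta_*)\big)+o_p(1).
$$
Applying Lemma 7 to $\theta'$ and letting $\theta'\downarrow\theta_*$ completes the proof. ∎

## Appendix

*Proof of Lemma 11.* Given $d$, the variables $V(X_k)/V(\tau)$ are uniform order statistics. We may therefore write
$$
V(X_k)=V(\tau)\,\Gamma_k/\Gamma_{d+1},
$$
where $\Gamma_k$ are the partial sums of standard exponential variables that are independent of $d$. By (A3), $V'=\lambda_0\Phi$ is Lipschitz and bounded away from zero. The law of large numbers then shows that
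$$
n(\tau-X_d),\qquad\max_{1\le k\le d}\frac k{nX_k},\qquad\max_{1\le j\le d}\frac{n(X_d-X_{d-j})}j
$$
are all $O_p(1)$. By Theorem 1(ii), we may assume that $\rho(B)\le1/2$ for all blocks.

If the first block is $(0,X_k]$ and has level $c$, then (2) and (3) give $k/n\ge X_k\Phi_n(\tau)/(2c)$. If the last block is $(X_{d-j},X_d]$ and has level $c$, they give $j/n\le\Phi_n(0)(X_d-X_{d-j})/(c-\theta X_d)$. This proves (i).

For (ii), we first compare the knots with the convex minorant of a random walk. We work on an event of probability close to one on which all levels are at most $H$, $\Phi_n\ge\Phi(\tau)/2$ and $\Gamma_{d+1}\le2nV(\tau)$.

Let $x=X_k$ be the right end point of a block with level $c$. Put $p=c-\theta x$ and $v=V_n(y)-V_n(x)$. The function $q_c$ is nondecreasing and $\Phi_n$ is nonincreasing. Hence, for $y<c/\theta$ on either side of $x$, Lemma 3 gives
$$
0\ge G_n(c;x,y)\ge q_c(x)\,v-\Phi_n(x)\int_x^yq_c^2\,du=q_c(x)\big[v-\Phi_n(x)(y-x)q_c(y)\big].
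$$
Equivalently,
$$
pv\le(\Phi_n(x)+\theta v)(y-x).
$$
This inequality also holds for $y\ge c/\theta$, because then $v\ge0$ and $\theta(y-x)\ge p$.

For $\theta|v|\le\Phi_n(x)/2$ we thus have $y\ge x+pv/(\Phi_n(x)+\theta v)$. Apply $V$, extended linearly outside $[0,\tau]$, and expand. This yields
$$
V(y)-V(x)\ge\frac{V'(x)\,p}{\Phi_n(x)}\,v-Cv^2.
$$
After enlarging $C$, this holds for all $v$. Taking $y=X_{k+i}$, we find a constant $\alpha$ and numbers $s_k$ such that
$$
\Gamma_{k+i}-\Gamma_k\ge s_ki-\alpha i^2/n,\qquad 0\le k+i\le d.
$$
So the index of every knot is a point at which $l\mapsto\Gamma_l+\alpha l^2/n$, $0\le l\le d$, touches its greatest convex minorant.

By Chernoff's bound, with probability tending to one every interval of length $\varepsilon n^{-1/3}$ contains at most $C\varepsilon n^{2/3}$ event times. It therefore suffices to show that, for $\varepsilon\le1$, the expected number of pairs $(k,k+j)$ of consecutive points of contact with $j\le\varepsilon n^{2/3}$ is at most
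$$
C\big(\varepsilon^{1/2}n^{1/3}+\log^2n\big). \tag{21}
$$

Condition on $d$, fix $k$ and $j$, and put
$$
s=\frac{\Gamma_{k+j}-\Gamma_k}j,\qquad m=\min\big(k,\ d-k-j,\ \lfloor n^{2/3}\rfloor\big).
$$
If $k$ and $k+j$ are consecutive points of contact, then $\Gamma_{k+i}-\Gamma_k-si\ge\alpha i(j-i)/n$ for all $i$. This implies the three events
$$
\begin{aligned}
\Gamma_{k+i}-\Gamma_k&\ge si, &&0<i<j,\\
\Gamma_{k+j+l}-\Gamma_{k+j}&\ge(s-2\alpha m^{-1/2})\,l, &&1\le l\le m,\\
\Gamma_k-\Gamma_{k-l}&\le(s+2\alpha m^{-1/2})\,l, &&1\le l\le m.
\end{aligned}
$$
Given $s$, these events are independent. By the cycle lemma [21], the first has probability $1/j$.

To bound the other two, let $Y_l$ be any random walk with integrable steps. Kac's identity [13] states that $E\max_{0\le l\le m}Y_l=\sum_{l=1}^mEY_l^+/l$. Taking differences in $m$ and reversing time gives $E(\min_{1\le l\le m}Y_l)^+=EY_m^+/m$. By restricting this expectation to the event that $Y_l\ge Y_1$ for all $l\le m$, we obtain
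$$
P(Y_1\ge0,\ldots,Y_m\ge0)\le\frac{EY_m^+}{m\,EY_1^+}. \tag{22}
$$

Let $t=\sqrt m(s-1)$, and let $\zeta$ be a standardized sum of $m$ independent standard exponential variables, so that $E\zeta^4\le9$. Suppose that $m$ exceeds a sufficiently large constant. If $|s-1|\le1/2$, then (22) bounds the conditional probability of the last two events by
$$
\frac Cm\,E(\zeta-t+2\alpha)^+\,E(t-\zeta+2\alpha)^+\le\frac{C'}{m(1+|t|)^2},
$$
since one expectation is $O((1+|t|)^{-3})$ and the other is $O(1+|t|)$. If $|s-1|>1/2$, then $|t|>\sqrt m/2$, and one of the two events requires $|\zeta|\ge|t|/2$. Its probability is at most $Ct^{-4}$, so the same bound holds.

Consequently, every pair has probability at most $C/(j(1+m))$. For given $j$, each value $m<\lfloor n^{2/3}\rfloor$ arises from at most two values of $k$. These pairs therefore contribute $O(\log^2n)$.

For the remaining pairs $m=\lfloor n^{2/3}\rfloor$. The density of $s$ is at most $\sqrt j$, so integration over $s$ bounds the probability of such a pair by
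$$
\frac C{jm}\sqrt{\frac jm}\le\frac{C'}{n\sqrt j}.
$$
Summing over $k\le n$ and $j\le\varepsilon n^{2/3}$ gives (21), and Markov's inequality proves (ii). ∎

## References

[1] Akaike, H. (1973). Information theory and an extension of the maximum likelihood principle. In *Second International Symposium on Information Theory*, 267–281.

[2] Andersen, P. K., Borgan, Ø., Gill, R. D. and Keiding, N. (1993). *Statistical Models Based on Counting Processes*. Springer.

[3] Barlow, R. E. and van Zwet, W. R. (1970). Asymptotic properties of isotonic estimators for the generalized failure rate function, Part 1. In *Nonparametric Techniques in Statistical Inference*. Cambridge University Press.

[4] Birgé, L. and Massart, P. (2007). Minimal penalties for Gaussian model selection. *Probab. Theory Related Fields* **138**, 33–73.

[5] Donoho, D. L. (1988). One-sided inference about functionals of a density. *Ann. Statist.* **16**, 1390–1420.

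[6] Durot, C. and Musta, E. (2019). On the $L_p$-error of the Grenander-type estimator in the Cox model. arXiv:1907.06933.

[7] Ewerhart, C. (2013). Regular type distributions in mechanism design and $\rho$-concavity. *Econom. Theory* **53**, 591–603.

[8] Grenander, U. (1956). On the theory of mortality measurement, II. *Skand. Aktuarietidskr.* **39**, 125–153.

[9] Groeneboom, P. (1985). Estimating a monotone density. In *Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer*, Vol. II, 539–555.

[10] Groeneboom, P. (2011). Vertices of the least concave majorant of Brownian motion with parabolic drift. *Electron. J. Probab.* **16**, 2234–2258.

[11] Huang, J. and Wellner, J. A. (1995). Estimation of a monotone density or monotone hazard under random censoring. *Scand. J. Statist.* **22**, 3–33.

[12] Huang, Y. and Zhang, C.-H. (1994). Estimating a monotone density from censored observations. *Ann. Statist.* **22**, 1256–1274.

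[13] Kac, M. (1954). Toeplitz matrices, translation kernels and a related problem in probability theory. *Duke Math. J.* **21**, 501–509.

[14] Lopuhaä, H. P. and Musta, E. (2018). Smoothed isotonic estimators of a monotone baseline hazard in the Cox model. *Scand. J. Stat.* **45**, 753–791.

[15] Lopuhaä, H. P. and Nane, G. F. (2013). Shape constrained non-parametric estimators of the baseline distribution in Cox proportional hazards model. *Scand. J. Stat.* **40**, 619–646.

[16] McNichols, D. T. (1989). The exact solution to the MLE of a decreasing density based on arbitrarily right censored data. *Comm. Statist. Theory Methods* **18**, 2043–2062.

[17] Meyer, M. and Woodroofe, M. (2000). On the degrees of freedom in shape-restricted regression. *Ann. Statist.* **28**, 1083–1104.

[18] Nane, G. F. (2013). A likelihood ratio test for monotone baseline hazard functions in the Cox model. arXiv:1304.1295.

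[19] Prakasa Rao, B. L. S. (1969). Estimation of a unimodal density. *Sankhyā Ser. A* **31**, 23–36.

[20] Robertson, T., Wright, F. T. and Dykstra, R. L. (1988). *Order Restricted Statistical Inference*. Wiley.

[21] Spitzer, F. (1956). A combinatorial lemma and its application to probability theory. *Trans. Amer. Math. Soc.* **82**, 323–339.

[22] Takatsu, K., Zhang, T. and Kuchibhotla, A. K. (2023). From isotonic to Lipschitz regression: a new interpolative perspective on shape-restricted estimation. arXiv:2307.05732.

[23] Tsiatis, A. A. (1981). A large sample study of Cox's regression model. *Ann. Statist.* **9**, 93–108.

[24] van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

[25] Westling, T. and Carone, M. (2020). A unified study of nonparametric inference for monotone functions. *Ann. Statist.* **48**, 1001–1024.
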